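\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem*{keywords}{Keywords}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Sectorial Chains and the Stepsize Threshold\\ of the Incremental Proximal Algorithm}
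\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theory for the iterates of the cyclic incremental proximal algorithm assumes square summable stepsizes. We show that this assumption is not necessary, even in infinite dimension, and that the true threshold is set by the number $m$ of summands. For the stepsizes $t^{-1/2}(\log(t+1))^{-\beta}$ with $\beta\ge0$, the iterates converge weakly on every solvable Lipschitz convex problem in a Hilbert space if and only if $m=2$ or $\beta>1/2-1/m$. In particular, the standard choice $t^{-1/2}$ always works for two summands and can fail for three, already in finite dimension. For arbitrary nonincreasing stepsizes, we give an exact criterion when $m=2$. When $m\ge3$, we give a necessary and a sufficient condition that differ only by a power of $\log\log t$.
\end{abstract}

\begin{keywords}{\small Convex optimization, incremental proximal algorithm, weak convergence, Fej\'er sequences, diminishing stepsizes, sectorial operators}
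\end{keywords}

\section{Introduction}

The incremental proximal algorithm minimizes a sum $f_1+\dots+f_m$ of convex functions by applying their proximity operators in cyclic order, with vanishing stepsizes $\alpha_t$. Lin, Rosasco, Villa and Zhou \cite{LRVZ} used modified Fej\'er monotonicity to bound the objective value at its last iterate. Among the stepsizes $t^{-\theta}$, their bound is best for $\theta=1/2$. For this choice, however, the errors in the Fej\'er inequality are not summable, and the argument says nothing about convergence of the iterates. The general results on that question, starting with Passty's ergodic theorem \cite{Passty}, require $\sum_t\alpha_t^2<+\infty$.

In this paper we determine how far this requirement can be relaxed for Lipschitz convex functions on a Hilbert space. For two summands, convergence is guaranteed exactly when $t\alpha_t^2$ is bounded. For $m\ge3$ summands, it is governed by the series
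\begin{equation}\label{e:series}
\sum_{t}\frac{(t\alpha_t^2)^{m/(m-2)}}{t}.
\end{equation}
If this series diverges, there is a problem with a compact solution set on which neither the iterates nor their ergodic means converge weakly. If it converges after its terms are multiplied by $(\log\log t)^{2/(m-2)}$, the iterates always converge weakly to a solution. This settles every stepsize of the form $t^{-\theta}(\log(t+1))^{-\beta}$, including the critical one. For example, $(t\log(t+1))^{-1/2}$ is not square summable, but it gives convergence for every $m$.

The proofs work with the subgradients. Consider the periods during which the iterates move away from a solution. The averages of the subgradients over these periods form what we call a sectorial chain, and the increments of such a chain are summable to the power $m/2$. Section~\ref{s:chains} proves this fact and shows that the exponent is exact. Section~\ref{s:appl} turns the two statements into a convergence theorem and a family of counterexamples.

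\section{Sectorial Chains}\label{s:chains}

Throughout, $m\ge2$ is an integer, $a_+=\max\{a,0\}$, and $C$ denotes a constant that may change from line to line. We write $a\asymp b$ if $a/b$ lies between two positive constants. Let $\mcV$ be a complex Hilbert space, with scalar product linear in the first argument, and let $M$ be a bounded linear operator on $\mcV$. Set
\[
D(v,w)=\re\la Mv,w-v\ra .
\]

\begin{definition}
A finite or infinite sequence $\{w_k\}\subset\mcV$ is a chain with respect to $M$ and the sequence $\{(\delta_k,\eta_k)\}$ in $\mR^2$ if
\begin{equation}\label{e:chain}
(\forall k<j)\qquad D(w_k,w_j)\ge\delta_k-\eta_j .
\end{equation}
The chain is sectorial of order $m$ if, in addition,
\begin{equation}\label{e:sector}
(\forall v\in\mcV)\qquad |\im\la Mv,v\ra|\le\cot(\pi/m)\,\re\la Mv,v\ra .
\end{equation}
\end{definition}

\begin{rem}\
\begin{itemize}
\item[(i)] If $M=\mathrm{Id}$ and $\eta_k=0$, then \eqref{e:chain} gives $\|w_{k+1}\|^2\ge\|w_k\|^2+2\delta_k$. Nonnegative increments $\delta_k$ of a bounded chain are then summable. This telescoping is lost when $M$ has a skew part.
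\item[(ii)] When $M$ is the identity plus a skew operator, \eqref{e:chain} is a cone condition in a Heisenberg group. It resembles the condition defining the vertical curves of \cite{AY}, whose Hausdorff dimension can exceed that of a vertical line. We use no result from that theory.
\end{itemize}
\end{rem}

Our first result replaces telescoping by a weaker form of summability. The proof uses a multiplier in the spirit of Zames and Falb \cite{ZF}, namely a fractional difference of order $2/m$.

\begin{thm}\label{t:chain}
Let $m\ge3$ and let $\{w_k\}$ be a sectorial chain of order $m$. Suppose that $\|w_k\|$, $|\delta_k|$ and $|\eta_k|$ are bounded by $K$. Then
\[
\sum_k(\delta_k-\eta_k)_+^{m/2}\le C,
\]
where $C$ depends only on $m$, $K$ and $\|M\|$.
\end{thm}

\begin{proof}
A subsequence of a chain is a chain. We may therefore assume that the chain is finite and that $d_k=\delta_k-\eta_k>0$ for all $k$. Let $\gamma=2/m\in\left]0,1\right[$ and write
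\[
(1-z)^\gamma=1-\sum_{n\ge1}c_nz^n\qquad(|z|\le1).
\]
The binomial formula gives $c_n>0$, $\sum_nc_n=1$ and $c_n\asymp n^{-1-\gamma}$.

Let $\{v_l\}_{l\in\mZ}\subset\mcV$ be finitely supported, and set $\hat v(\theta)=\sum_lv_le^{-\ii l\theta}$. By Parseval's identity,
\begin{equation}\label{e:parseval}
\sum_{l\in\mZ}\sum_{n\ge1}c_nD(v_l,v_{l+n})
=-\frac1{2\pi}\int_0^{2\pi}\re\Big[\overline{(1-e^{\ii\theta})^\gamma}\,\la M\hat v(\theta),\hat v(\theta)\ra\Big]d\theta\le0 .
\end{equation}
Indeed, the argument of the first factor is at most $\gamma\pi/2=\pi/m$ in absolute value. By \eqref{e:sector}, that of the second is at most $\pi/2-\pi/m$.

Choose positive integers $\ell_k$ with sum $N$. Let $v_1,\dots,v_N$ list the vectors $w_k$ in order, with $w_k$ repeated in a run of length $\ell_k$, and let $v_l=0$ for all other $l$. Give the pair $(l,l+n)$ the weight $c_n$. The pairs that leave an interval of $\ell$ integers have total weight
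\[
W(\ell)=\sum_{n\ge1}c_n\min\{n,\ell\}\asymp\ell^{1-\gamma},
\]
and so do the pairs that enter it.

Set $K'=K+\|M\|K^2$. The value of $D$ is zero on a pair inside one run, and on a pair with both ends outside $[1,N]$. It is at least $\delta_k-\eta_j$ on a pair going from run $k$ to a later run $j$. It is at least $\delta_k-K'$ on a pair going from run $k$ out of $[1,N]$, and at least $-\eta_j-K'$ on a pair entering run $j$ from outside $[1,N]$. Hence \eqref{e:parseval} yields $\sum_kW(\ell_k)d_k\le2K'W(N)$, and thus
\[
\sum_k\ell_k^{1-\gamma}d_k\le C\Big(\sum_k\ell_k\Big)^{1-\gamma}.
\]
Take $\ell_k=\lceil Ld_k^{1/\gamma}\rceil$ and let $L\to+\infty$. We obtain $\sum_kd_k^{1/\gamma}\le C(\sum_kd_k^{1/\gamma})^{1-\gamma}$, which proves the statement.
\end{proof}

The second result shows that the exponent $m/2$ is attained by a scalar operator. Set
\begin{equation}\label{e:mu}
\zeta=e^{2\pi\ii/m},\qquad
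\mu=\frac1{1-\zeta}=\frac{\ii e^{-\ii\pi/m}}{2\sin(\pi/m)}=\frac12+\frac\ii2\cot\frac\pi m .
\end{equation}

\begin{thm}\label{t:sharp}
Let $1\le p\le m/2$, and let $\{\delta_k\}_{k\in\mN}$ be a positive sequence with $\sum_k\delta_k^p<+\infty$. There exist a separable space $\mcV$, a bounded sequence $\{w_k\}_{k\in\mN}\subset\mcV$ and a constant $C_0$ such that, for $M=\mu\,\mathrm{Id}$,
\begin{equation}\label{e:twosided}
D(w_k,w_j)\ge
\begin{cases}
\delta_k&\text{if }j>k,\\
-C_0(\delta_j+\dots+\delta_k)&\text{if }j<k.
\end{cases}
\end{equation}
If $p<m/2$ or $m=2$, then $\mcV$ can be chosen finite dimensional.
\end{thm}

The critical case uses a complex version of the screw lines of von Neumann and Schoenberg \cite{vNS}. To reach finite dimension, we let distant frequencies share a coordinate, as in Assouad's embedding \cite{Assouad}.

\begin{proof}
Since $D$ is homogeneous of degree two, it suffices to obtain the first bound in \eqref{e:twosided} up to a positive factor. Since $\re\mu=1/2$, we have $D(v,w)=\re(\mu\la v,w\ra)-\|v\|^2/2$. Thus $D$ is affine in $w$, and
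\begin{align}
D(v,w)+D(w,v)&=-\tfrac12\|v-w\|^2,\label{e:sym}\\
D\big(\tfrac{v+v'}2,w\big)&=\tfrac12D(v,w)+\tfrac12D(v',w)+\tfrac18\|v-v'\|^2.\label{e:mid}
\end{align}
If $m=2$, then $p=1$ and $\mu=1/2$, and we take $\mcV=\mC$ and $w_k=2+\sum_{l<k}\delta_l$.

Let $m\ge3$. Increasing $p$ slightly if needed, we may assume that $\gamma=1/p<1$. Recall that, for $t\ge0$,
\[
\chi(t):=\int_0^\infty(1-e^{-\ii t\lambda})\lambda^{-1-\gamma}d\lambda
=\frac{\Gamma(1-\gamma)}{\gamma}\,e^{\ii\pi\gamma/2}\,t^\gamma .
\]

\emph{The case $p=m/2$.} Let $\mcV=L^2(\left]0,+\infty\right[,\lambda^{-1-\gamma}d\lambda)$ and $v_t(\lambda)=e^{\ii t\lambda}-1$. For $0\le s\le t$,
\[
\la v_s,v_t-v_s\ra=\chi(t)-\chi(s)-\chi(t-s),\qquad
\|v_t-v_s\|^2=2\re\chi(t-s)=c(t-s)^\gamma,
\]
with $c>0$. The first quantity is a real multiple of $e^{\ii\pi/m}$, so \eqref{e:mu} gives $D(v_s,v_t)=0$. Together with \eqref{e:sym}, this shows that
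\[
(\forall s,t\ge0)\qquad D(v_s,v_t)=-\tfrac c2(s-t)_+^\gamma .
\]
Set $t_k=\sum_{l<k}\delta_l^p$ and $w_k=(v_{t_k}+v_{t_{k+1}})/2$. This sequence is bounded. By \eqref{e:mid}, $D(w_k,w_j)=c\delta_k/8$ for $j>k$. For $j<k$,
\[
D(w_k,w_j)\ge-\tfrac c2(t_{k+1}-t_j)^\gamma\ge-\tfrac c2(\delta_j+\dots+\delta_k).
\]

\emph{The case $p<m/2$.} Let $b>1$, $\lambda_n=b^n$ and $N\in\mN^*$. Denote by $\mathbf e_0,\dots,\mathbf e_{N-1}$ the canonical basis of $\mC^N$, and set
\[
v_t=\sum_{n\ge0}\lambda_n^{-\gamma/2}e^{\ii t\lambda_n}\,\mathbf e_{n\bmod N}.
\]
For $h=t-s>0$,
\begin{equation}\label{e:double}
D(v_s,v_t)=\re\Big[\mu\sum_{n\equiv l\ (\mathrm{mod}\ N)}(\lambda_n\lambda_l)^{-\gamma/2}\,e^{\ii s\lambda_n}\big(e^{-\ii t\lambda_l}-e^{-\ii s\lambda_l}\big)\Big].
\end{equation}
The terms with $n=l$ contribute $-h^\gamma\re[\mu\sum_{n\ge0}\varphi(hb^n)]$, where $\varphi(x)=x^{-\gamma}(1-e^{-\ii x})$. The function $\varphi$ is continuous and $|\varphi(x)|\le2\min\{x^{1-\gamma},x^{-\gamma}\}$. Therefore the Riemann sums $\log b\sum_{n\ge0}\varphi(hb^n)$ tend to $\chi(1)$ as $(b,h)\to(1,0)$. Moreover,
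\[
-\re(\mu e^{\ii\pi\gamma/2})=|\mu|\sin(\pi\gamma/2-\pi/m)>0 .
\]
We can thus fix $b>1$, $h_0>0$ and $c>0$, independently of $N$, so that these terms contribute at least $3ch^\gamma$ whenever $h\le h_0$.

For the other terms we use the bound
\begin{equation}\label{e:lac}
\sum_{n\ge0}\lambda_n^{-a}\min\{2,h\lambda_n\}\le C_{a,b}\,h^a\qquad(0<a<1),
\end{equation}
obtained by splitting the sum at $\lambda_n=1/h$. For $n<l$, write
\[
e^{\ii s\lambda_n}\big(e^{-\ii t\lambda_l}-e^{-\ii s\lambda_l}\big)
=\big(e^{\ii t(\lambda_n-\lambda_l)}-e^{\ii s(\lambda_n-\lambda_l)}\big)+\big(e^{\ii s\lambda_n}-e^{\ii t\lambda_n}\big)e^{-\ii t\lambda_l}.
\]
Define the bounded function
\[
H(t)=\re\Big[\mu\sum_{n<l,\ n\equiv l}(\lambda_n\lambda_l)^{-\gamma/2}e^{\ii t(\lambda_n-\lambda_l)}\Big].
\]
The terms of \eqref{e:double} with $n\ne l$ contribute $H(t)-H(s)$, plus a remainder whose absolute value is at most
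\[
2|\mu|\sum_{n\ge0}\lambda_n^{-\gamma}\min\{2,h\lambda_n\}\sum_{r\ge1}b^{-rN\gamma/2}.
\]
By \eqref{e:lac}, we can fix $N$ so that this is at most $ch^\gamma$. Also by \eqref{e:lac}, both $\|v_t-v_s\|$ and $|H(t)-H(s)|$ are at most $Ch^{\gamma/2}$.

Now append to $v_t$ the real coordinate $\rho_t=\sqrt{K-4H(t)}$. This adds to $D(v_s,v_t)$ the quantity
\[
\tfrac12\rho_s(\rho_t-\rho_s)=H(s)-H(t)-\tfrac14(\rho_t-\rho_s)^2,
\]
and $(\rho_t-\rho_s)^2/4\le ch^\gamma$ if $K$ is large. For $0<h\le h_0$, the extended curve therefore satisfies
\[
ch^\gamma\le D(v_s,v_t)\le Ch^\gamma,\qquad\|v_t-v_s\|^2\le Ch^\gamma .
\]
By \eqref{e:sym}, $D(v_t,v_s)\ge-Ch^\gamma$. It remains to take $w_k=v_{t_k}$, with $t_k=h_0\sum_{l<k}\delta_l^p/\sum_l\delta_l^p$.
\end{proof}

\section{Applications to the Incremental Proximal Algorithm}\label{s:appl}

In this section $\mcH$ is a real Hilbert space, and $f_1,\dots,f_m\colon\mcH\to\mR$ are convex and $B$-Lipschitz, with $B>0$. We assume that $f=f_1+\dots+f_m$ has a nonempty set of minimizers $\mcX$, and we write $f_*=\min f$. The stepsizes always satisfy
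\begin{equation}\label{e:steps}
\alpha_1\ge\alpha_2\ge\dots>0,\qquad\alpha_t\to0,\qquad\sum_t\alpha_t=+\infty .
\end{equation}
Recall that $g$ belongs to the $\epsilon$-subdifferential $\partial_\epsilon f_i(x)$ if and only if $f_i(x)+f_i^*(g)\le\la g,x\ra+\epsilon$, where $f_i^*$ is the conjugate of $f_i$. In that case $\|g\|\le B$.

\begin{alg}\label{a:ipa}
Let $x_1\in\mcH$, and let $\{\epsilon_t\}_{t\in\mN^*}\subset\left[0,+\infty\right[$ satisfy $\sum_t\alpha_t\epsilon_t<+\infty$. For every $t\in\mN^*$, set $x_t^0=x_t$,
\[
x_t^i=x_t^{i-1}-\alpha_tg_t^i\quad\text{with}\quad g_t^i\in\partial_{\epsilon_t}f_i(x_t^i),\qquad i=1,\dots,m,
\]
and $x_{t+1}=x_t^m$. The algorithm is exact if $\epsilon_t=0$ for all $t$, that is, if
\[
x_{t+1}=\prox_{\alpha_tf_m}\circ\dots\circ\prox_{\alpha_tf_1}(x_t).
\]
\end{alg}

For the exact algorithm, Passty \cite{Passty} proved weak convergence of the ergodic means
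\[
\bar x_T=\frac{\sum_{t\le T}\alpha_tx_t}{\sum_{t\le T}\alpha_t},
\]
in the wider setting of monotone operators. Convergence of the iterates is proved in \cite{Bertsekas} for Euclidean spaces and in \cite{Bacak} for locally compact Hadamard spaces. See \cite{Pischke} for recent weak convergence results in metric spaces. These convergence theorems assume $\sum_t\alpha_t^2<+\infty$. Larger stepsizes are covered by the last-iterate bounds of \cite{LRVZ,CD} and, for random orders, of \cite{VFA}, but these bounds concern function values.

Expanding $\|x_{t+1}-x\|^2$ and using $\|x_t^i-x_t\|\le mB\alpha_t$ gives, for every $x\in\mcH$,
\begin{equation}\label{e:fejer}
\|x_{t+1}-x\|^2\le\|x_t-x\|^2-2\alpha_t(f(x_t)-f(x))+5m^2B^2\alpha_t^2+2m\alpha_t\epsilon_t .
\end{equation}
This is the modified Fej\'er property of \cite{LRVZ}, see also \cite{Bertsekas}. Together with \eqref{e:steps}, it implies $\liminf f(x_t)=f_*$.

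We group the iterations according to the stepsize. For $k\in\mZ$, set
\[
r_k=2^{-k},\qquad I_k=\{t\in\mN^*:\ r_k/2<\alpha_t\le r_k\},\qquad a_k=\sum_{t\in I_k}\alpha_t^2 .
\]
The blocks $I_k$ are consecutive finite intervals, possibly empty, that partition $\mN^*$.

\begin{lemma}\label{l:blocks}
Let $q\in\left]1,+\infty\right[$.
\begin{itemize}
\item[(i)] $\sum_ka_k^q<+\infty$ if and only if $\sum_t(t\alpha_t^2)^q/t<+\infty$. Likewise, $\{a_k\}$ is bounded if and only if $\{t\alpha_t^2\}$ is bounded.
\item[(ii)] If $\sum_{t\ge3}(t\alpha_t^2)^q(\log\log t)^{q-1}/t<+\infty$, then $\sum_{k\ge2}a_k^q(\log k)^{q-1}<+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n_k$ be the cardinality of $I_k$, so that $n_kr_k^2/4\le a_k\le n_kr_k^2$. Set
\[
b_k=r_k^2\sum_{j\le k}n_j\le4\sum_{j\le k}4^{j-k}a_j .
\]
We have $t\alpha_t^2\le b_k$ on $I_k$, and $\sum_{t\in I_k}(t\alpha_t^2)^q/t\le b_k^q$. Minkowski's inequality gives the two ``only if'' statements.

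Conversely, at least $n_k/2$ elements $t$ of $I_k$ satisfy $t\ge n_k/2$. Each of them has $t\alpha_t^2\ge a_k/8$, and the sum of $(t\alpha_t^2)^q/t$ over them is at least $(a_k/8)^q$. This proves (i). If $k$ is large and $a_k\ge k^{-2}$, the same elements satisfy $t\ge4^k/(2k^2)$, and hence $\log\log t\ge\log k$. The other indices $k$ contribute a finite amount to the last series in (ii).
\end{proof}

\subsection{Three or More Summands}

\begin{thm}\label{t:conv}
Let $m\ge3$ and $q=m/(m-2)$, and assume that
\begin{equation}\label{e:suff}
\sum_{t\ge3}\frac{(t\alpha_t^2)^q}{t}\,(\log\log t)^{q-1}<+\infty .
\end{equation}
Let $\{x_t\}_{t\in\mN^*}$ be generated by Algorithm~\ref{a:ipa}. Then $\|x_t-x_*\|$ converges for every $x_*\in\mcX$, $f(x_t)\to f_*$, and $\{x_t\}_{t\in\mN^*}$ converges weakly to a point of $\mcX$.
\end{thm}

\begin{proof}
Fix $x_*\in\mcX$. After a translation and the addition of constants, $x_*=0$ and $f_i(0)=0$ for every $i$. Constants may depend on the problem, on $x_1$, and on the sequences $\{\alpha_t\}$ and $\{\epsilon_t\}$. By Lemma~\ref{l:blocks}, $a_k\to0$.

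\emph{Step 1: the operator.} For $G=(g^1,\dots,g^m)\in\mcH^m$, set
\[
\sigma(G)=\sum_ig^i,\qquad\Phi(G)=\sum_if_i^*(g^i),\qquad
(MG)^i=\frac12\sum_{j\le i}g^j-\frac12\sum_{j>i}g^j .
\]
The function $\Phi$ is convex and nonnegative. The operator $M-\frac12\mathrm{Id}$ is skew. Hence
\[
D(G,G')=\la MG,G'-G\ra=\la MG,G'\ra-\tfrac12\|G\|^2
\]
is concave in $G$.

Let $P$ be the orthogonal projection onto $\ker\sigma$, and let $\mcV$ be the complexification of $\ker\sigma$. Then $\mcV$ is the orthogonal sum, over $l=1,\dots,m-1$, of the spaces of vectors $(\zeta^{l}v,\zeta^{2l}v,\dots,\zeta^{ml}v)$. Summing a geometric progression shows that $PM$ acts on the $l$-th space as multiplication by
\[
\frac{\zeta^l}{\zeta^l-1}=\frac12-\frac\ii2\cot\frac{\pi l}m .
\]
Thus $PM$ satisfies \eqref{e:sector} on $\mcV$. On $\ker\sigma$, it defines the same function $D$ as $M$.

\emph{Step 2: a dual inequality.} Set $G_t=(g_t^1,\dots,g_t^m)$, $p_t=(x_t+x_{t+1})/2$, and
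\[
Z_t=\tfrac12\|x_t\|^2+m\sum_{s\ge t}\alpha_s\epsilon_s .
\]
The recursion gives
\[
x_t^i=p_t-\alpha_t(MG_t)^i,\qquad Z_{t+1}-Z_t=-\alpha_t\la p_t,\sigma(G_t)\ra-m\alpha_t\epsilon_t .
\]
For every $g\in\mcH$, we have
\[
f_i^*(g)\ge\la g,x_t^i\ra-f_i(x_t^i)\ge f_i^*(g_t^i)+\la x_t^i,g-g_t^i\ra-\epsilon_t .
\]
Summing over $i$ and multiplying by $\alpha_t$, we obtain, for every $G'\in\mcH^m$,
\begin{equation}\label{e:dual}
Z_{t+1}-Z_t+\alpha_t\Phi(G_t)\le\alpha_t^2D(G_t,G')+\alpha_t\big(\Phi(G')-\la p_t,\sigma(G')\ra\big).
\end{equation}
By the sum rule for subdifferentials, there is a $G'$ with components in $\partial f_i(0)$ and with $\sigma(G')=0$. It satisfies $\Phi(G')=0$. Therefore
\begin{equation}\label{e:crude}
Z_{t+1}-Z_t+\alpha_t\Phi(G_t)\le C\alpha_t^2 .
\end{equation}
Since $\{a_k\}$ is bounded, it follows that $\|x_t\|+\|x_{t+1}\|\le C\sqrt k$ for $t\in I_k$ and $k\ge1$.

\emph{Step 3: the chain.} Set
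\[
E_k=\sum_{t\in I_k}(Z_{t+1}-Z_t),\qquad\mcK=\{k\ge2^7:\ E_k>k^{-2}\}.
\]
For $k\in\mcK$, define
\[
\delta_k=\frac{E_k}{a_k},\qquad\bar G_k=\frac1{a_k}\sum_{t\in I_k}\alpha_t^2G_t,\qquad w_k=P\bar G_k .
\]
Summing \eqref{e:crude} over $I_k$ gives $\delta_k\le C$, $1/a_k\le Ck^2$, and $\sum_{t\in I_k}\alpha_t\Phi(G_t)\le Ca_k$. By convexity of $\Phi$, and by summation by parts with the nonincreasing weights $\alpha_t$,
\begin{equation}\label{e:small}
\Phi(\bar G_k)\le Cr_k,\qquad
\|\sigma(\bar G_k)\|=\frac1{a_k}\Big\|\sum_{t\in I_k}\alpha_t(x_t-x_{t+1})\Big\|\le Ck^{5/2}r_k .
\end{equation}
Let $k<j$ be in $\mcK$, and sum \eqref{e:dual} over $I_k$ with $G'=\bar G_j$. We use concavity of $D(\cdot,G')$, the bound $\sum_{t\in I_k}\alpha_t\le2a_k/r_k$, and \eqref{e:small}. After division by $a_k$, the result is
\[
\delta_k\le D(\bar G_k,\bar G_j)+Cj^32^{k-j}.
\]
The vectors $\bar G_k$ are bounded, and $\|w_k-\bar G_k\|\le\|\sigma(\bar G_k)\|\le Ck^{-2}$. Consequently,
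\begin{equation}\label{e:ischain}
D(w_k,w_j)\ge(\delta_k-Ck^{-2})-Cj^{-2}\qquad\text{if }j-k\ge5\log_2j .
\end{equation}
Call a subset of $\mcK$ sparse if any two of its elements $k<j$ satisfy $j-k\ge5\log_2j$. By \eqref{e:ischain}, the vectors $w_k$ indexed by a sparse set form a sectorial chain of order $m$. Theorem~\ref{t:chain} and summability of $k^{-2}$ give $\sum\delta_k^{m/2}\le C$ over every sparse set.

For each $n\ge8$, split $\mcK\cap[2^{n-1},2^n[$ into residue classes modulo $5n$, and keep a class on which the sum of $\delta_k^{m/2}$ is largest. The classes kept for even $n$ form a sparse set, because $2^{n-2}\ge5n$. The same holds for odd $n$. It follows that $\sum_{k\in\mcK}\delta_k^{m/2}/\log k<+\infty$. By H\"older's inequality and Lemma~\ref{l:blocks}(ii),
\[
\sum_{k\in\mcK}E_k=\sum_{k\in\mcK}a_k\delta_k
\le\Big(\sum_{k\in\mcK}a_k^q(\log k)^{q-1}\Big)^{1/q}\Big(\sum_{k\in\mcK}\frac{\delta_k^{m/2}}{\log k}\Big)^{2/m}<+\infty .
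\]

\emph{Step 4: conclusion.} We have shown that $\sum_k(E_k)_+<+\infty$. Since $Z_t\ge0$, the sequence $\{Z_t\}$ converges along the first indices of the blocks. If $t\in I_k=[b,c[$, then \eqref{e:crude} gives $Z_c-Ca_k\le Z_t\le Z_b+Ca_k$. As $a_k\to0$, the whole sequence $\{Z_t\}$ converges, and so does $\|x_t-x_*\|$.

Suppose that $f(x_t)-f_*>3\eta>0$ infinitely often. Recall that $\liminf f(x_t)=f_*$, and note that $|f(x_{t+1})-f(x_t)|\le m^2B^2\alpha_t$. Hence there are arbitrarily late intervals on which $f(x_t)-f_*\ge\eta$ and $\sum\alpha_t\ge\eta/(mB)^2$. By \eqref{e:fejer}, $\|x_t-x_*\|^2$ decreases by at least $\eta^2/(mB)^2$ across each sufficiently late interval of this kind. This contradicts its convergence.

Thus $f(x_t)\to f_*$, and every weak sequential cluster point of $\{x_t\}$ lies in $\mcX$. Since $x_*\in\mcX$ was arbitrary, Opial's lemma \cite[Lemma 2.39]{BC} gives weak convergence.
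\end{proof}

\begin{rem}
Theorem~\ref{t:conv} also covers forward steps on smooth terms. Let $f_i=l_i+h_i$, where $l_i$ and $h_i$ are convex and Lipschitz and $\nabla l_i$ is Lipschitz. Consider the update
\[
x_t^i=\prox_{\alpha_th_i}\big(x_t^{i-1}-\alpha_t\nabla l_i(x_t^{i-1})\big)
\]
of \cite[Algorithm 3]{LRVZ}. By the descent lemma, $\nabla l_i(x_t^{i-1})\in\partial_{\epsilon_t}l_i(x_t^i)$ with $\epsilon_t=C\alpha_t^2$. Under \eqref{e:suff}, $\sum_t\alpha_t^3\le\sum_kr_ka_k<+\infty$. This update is therefore an instance of Algorithm~\ref{a:ipa}.
\end{rem}

\subsection{Two Summands}

For $m=2$, a cycle of the exact algorithm is a descent step for a smoothed objective. There is no such variational description for $m\ge3$, even for projections \cite{BCC}. The descent structure lets us reach the endpoint $\alpha_t=O(t^{-1/2})$.

\begin{thm}\label{t:two}
Let $m=2$ and assume that $\sup_tt\alpha_t^2<+\infty$. Then the sequence generated by the exact Algorithm~\ref{a:ipa} converges weakly to a point of $\mcX$.
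\end{thm}

\begin{proof}
Set
\[
F(x,\alpha)=f_2(x)+\min_{y\in\mcH}\Big\{f_1(y)+\frac{\|x-y\|^2}{2\alpha}\Big\}-f_* .
\]
Since $f_1$ is $B$-Lipschitz, $0\le f(x)-f_*-F(x,\alpha)\le\alpha B^2/2$, and $F(x,\alpha)+\alpha B^2/2$ is nondecreasing in $\alpha$. A cycle is a forward-backward step of length $\alpha_t$ on $F(\cdot,\alpha_t)$, whose smooth part has a $1/\alpha_t$-Lipschitz gradient. Hence \cite[Lemma 2.3]{BT} gives, for every $z\in\mcH$,
\begin{equation}\label{e:fb}
\Delta_t(z):=\|x_{t+1}-z\|^2-\|x_t-z\|^2\le2\alpha_t\big(F(z,\alpha_t)-F(x_{t+1},\alpha_t)\big).
\end{equation}
Taking $z=x_t$ shows that $F(x_{t+1},\alpha_t)+\alpha_tB^2/2$ is nonincreasing. Therefore $f(x_t)$ converges, and its limit is $\liminf f(x_t)=f_*$.

Set $e_t=F(x_{t+1},\alpha_t)/\alpha_t\ge-B^2/2$, and let $x_*\in\mcX$. For $s<t$, let $z=x_*+(\alpha_t/\alpha_s)(x_{s+1}-x_*)$. Applying the same homothety to the point $y$ that attains $F(x_{s+1},\alpha_s)$, we obtain $F(z,\alpha_t)\le\alpha_te_s$ by convexity. Since $\Delta_t$ is affine, \eqref{e:fb} becomes
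\begin{equation}\label{e:pair}
\rho_s(t)\Delta_t(x_*)+\Delta_t(x_{s+1})\le2\alpha_t^2\big(1+\rho_s(t)\big)(e_s-e_t),
\qquad\rho_s(t):=\frac{\alpha_s}{\alpha_t}-1 .
\end{equation}

Let $e_k^*$ be the minimum of $e_t$ over $\bigcup_{j\le k}I_j$, with $\min\emptyset=+\infty$. For each $k$ with $e_k^*<e_{k-1}^*$, choose an index in $I_k$ that attains $e_k^*$. Let $\mcS$ be the set of chosen indices. For $s\in\mcS$ and $t>s$, define
\[
\omega_s(t)=\frac1{\max\{1,\rho_s(t)\}}\prod_{s'\in\mcS,\ s<s'<t}\big(1-\rho_{s'}(t)\big)_+ .
\]
These weights lie in $[0,1]$ and are nonincreasing in $t$. For large $t$, telescoping gives
\[
\sum_{s\in\mcS,\,s<t}\omega_s(t)\rho_s(t)=1-\prod_{s\in\mcS,\,s<t}\big(1-\rho_s(t)\big)_+=1 .
\]

Let $t\in I_k$ with $k$ large. Every $s\in\mcS$ in a block of index at most $k-2$ has $\rho_s(t)\ge1$. Thus $\omega_s(t)$ can be nonzero only for the last such $s$ and for at most two later ones. All of these satisfy $e_s-e_t\le e^*_{k-2}-e_k^*$. Set
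\[
Q_t=\sum_{s\in\mcS,\,s<t}\omega_s(t)\|x_t-x_{s+1}\|^2 ,
\]
and note that a term with $s=t$ contributes zero to $Q_{t+1}$. Multiplying \eqref{e:pair} by $\omega_s(t)$ and summing over $s$, we get
\[
\|x_{t+1}-x_*\|^2+Q_{t+1}\le\|x_t-x_*\|^2+Q_t+8\alpha_t^2(e_{k-2}^*-e_k^*).
\]
The last term is summable over large $t$, because $\{a_k\}$ is bounded and $\{e_k^*\}$ is nonincreasing and bounded below. Hence $\|x_t-x_*\|^2+Q_t$ converges, and $\{x_t\}$ is bounded.

Since $Q_t$ does not depend on $x_*$, the sequence $\la x_t,x_*-x_*'\ra$ converges for all $x_*,x_*'\in\mcX$. All weak sequential cluster points of $\{x_t\}$ lie in $\mcX$, so there is exactly one.
\end{proof}

\subsection{Nonconvergent Sequences}

We now build a problem from the chain of Theorem~\ref{t:sharp}. The summands are rotated copies of one function. The affine pieces of this function become active at successively smaller scales, and each pushes the iterates along the solution set. Prescribing a convex function scale by scale is a familiar way to produce oscillations, see e.g.\ \cite{BP}. Here the chain determines how strong each push can be.

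\begin{thm}\label{t:div}
Assume one of the following.
\begin{itemize}
\item[(a)] $m=2$ and $\sup_tt\alpha_t^2=+\infty$.
\item[(b)] $m\ge3$ and $\sum_t(t\alpha_t^2)^q/t=+\infty$ for some $q\ge m/(m-2)$.
\end{itemize}
Then there exist a separable Hilbert space $\mcH$ and Lipschitz convex functions $f_1,\dots,f_m$ on $\mcH$ with the following properties. The set $\mcX$ is a compact segment, and for the exact Algorithm~\ref{a:ipa} started at $x_1=0$, neither $\{x_t\}$ nor $\{\bar x_t\}$ converges weakly. In case (a), and in case (b) with $q>m/(m-2)$, the space $\mcH$ can be chosen finite dimensional.
\end{thm}

\begin{proof}
\emph{Step 1: the functions.} Let $p=1$ in case (a) and $p=q/(q-1)\le m/2$ in case (b). By Lemma~\ref{l:blocks}(i) and the converse of H\"older's inequality, there is a nonnegative sequence $\{\delta_k\}_{k\in\mN}\in\ell^p$ with $\sum_ka_k\delta_k=+\infty$. Replacing $\delta_k$ by $\sum_{l\ge0}(2/3)^l\delta_{k+l}$, we may assume that $0<\delta_{k+1}\le\frac32\delta_k$.

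Let $\mcV$, $\{w_k\}$ and $C_0$ be given by Theorem~\ref{t:sharp}. Choose $L\in\mN^*$ with $(3C_0+1)(3/4)^L\le1/4$. Then choose a residue class $\mcK\subset\mN$ modulo $L$ such that
\begin{equation}\label{e:infinite}
\sum_{k\in\mcK}a_k\delta_k=+\infty .
\end{equation}
Replace $\mcV$ by $\mcV\times\mC$ and $w_k$ by $(w_k,1)$. This does not affect \eqref{e:twosided}. Set $w_\infty=(0,K\mu)$, with $K>0$ so large that, for all $k$,
\begin{equation}\label{e:winf}
D(w_k,w_\infty)=K|\mu|^2-\tfrac12\|w_k\|^2\ge|\mu|\|w_k\|+\delta_k .
\end{equation}

Let $\mcH=\mR\times\mcV$, regarded as a real Hilbert space. Set $\tau_k=\delta_kr_k/8$. For a sequence of signs $s\in\{-1,1\}^{\mcK}$, to be chosen in Step 4, define
\[
h_k(u,y)=\re\la w_k,y\ra+\tau_k\big(|u-s_k|-4\big),\qquad
h_\infty(u,y)=\re\la w_\infty,y\ra+\|y\|,
\]
\[
h=\sup_{k\in\mcK\cup\{\infty\}}h_k,\qquad f_i(u,y)=h(u,\zeta^iy),\quad i=1,\dots,m.
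\]
These functions are convex and Lipschitz. Since $\sum_i\zeta^i=0$, we have $f(u,y)\ge m\|y\|$. Moreover, $h(u,0)=0$ for $|u|\le3$ and $h(u,0)>0$ for $|u|>5$. Thus $\mcX$ is a compact segment containing $[-3,3]\times\{0\}$.

We claim that, for $k\in\mcK$ and $r_k/2<\alpha\le r_k$,
\begin{equation}\label{e:active}
h=h_k\quad\text{at the point }(s_k,-\alpha\mu w_k).
\end{equation}
At this point, $h_k-h_j\ge\alpha D(w_k,w_j)-4\tau_k+2\tau_j$ for $j\in\mcK$. For $j>k$ this is nonnegative, because $\alpha\delta_k\ge4\tau_k$. For $j<k$, we have $\delta_j+\dots+\delta_k\le3(3/2)^{k-j}\delta_j$. Hence \eqref{e:twosided} gives
\[
h_k-h_j\ge\delta_jr_j\Big(\frac14-(3C_0+1)(3/4)^{k-j}\Big)\ge0 .
\]
Finally, $h_k-h_\infty\ge\alpha\big(D(w_k,w_\infty)-|\mu|\|w_k\|-\delta_k\big)\ge0$ by \eqref{e:winf}. This proves \eqref{e:active}.

\emph{Step 2: the iterates approach $\mcX$.} Let $R(u,y)=(u,\zeta y)$. Since $R$ is an isometry with $R^m=\mathrm{Id}$,
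\[
x_{t+1}=(\prox_{\alpha_th}\circ R)^m(x_t).
\]
Write $x_t=(u_t,y_t)$. Consider one elementary step, from $z=(u,y)$ to $z'=(u',y')=\prox_{\alpha h}(Rz)$. Projecting the first coordinate onto $[-1,1]$ does not increase $h$. Hence this coordinate stays in $[-1,1]$ at all elementary steps.

For $w\in\mcV$, set $h^w(u,y)=h(u,y)-\re\la w,y\ra$. Then $z'=\prox_{\alpha h^w}(Rz-(0,\alpha w))$. Since $\zeta\mu+1=\mu$, the isometry $z\mapsto Rz-(0,\alpha w)$ fixes every point $\tilde z=(\tilde u,-\alpha\mu w)$. The proximal inequality therefore gives
\begin{equation}\label{e:proxineq}
\|z'-\tilde z\|^2\le\|z-\tilde z\|^2-2\alpha\big(h^w(z')-h^w(\tilde z)\big).
\end{equation}

Since $y'=\prox_{\alpha h(u',\cdot)}(\zeta y)$, the same inequality holds in the variable $y$ alone, for the function $h^w(u',\cdot)$. For $w=w_\infty$, this function is Lipschitz, vanishes at $0$, and is at least $\|\cdot\|$. Set $d=\|y+\alpha\mu w_\infty\|$ and $d'=\|y'+\alpha\mu w_\infty\|$. For a constant $C_1$, we obtain
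\begin{equation}\label{e:dd}
d'^2\le d^2-2\alpha(d'-C_1\alpha),\qquad\text{and hence}\qquad d'\le\max\{d,C_1\alpha\}.
\end{equation}
It follows that
\[
N_t=\max\{\|y_t+\alpha_t\mu w_\infty\|,\,C_1\alpha_t\}+\alpha_t\|\mu w_\infty\|
\]
is nonincreasing. It bounds $\|y\|$ throughout cycle $t$, and $N_t\le\|y_t\|+C\alpha_t$. Suppose that its limit were positive. Then \eqref{e:dd}, applied to the last step of each cycle, would give $N_{t+1}\le N_t-c\alpha_t$ for some $c>0$ and all large $t$. This contradicts \eqref{e:steps}, so $N_t\to0$.

\emph{Step 3: eventually constant signs.} Suppose that $s_k=1$ for all but finitely many $k\in\mcK$. We show that $u_t$ converges to a limit larger than $1/2$.

Since $N_t\to0$, at all late elementary steps the finitely many functions $h_k$ with $s_k=-1$ lie below $h_\infty$ on $[-1,1]\times\{y'\}$. Then $h(\cdot,y')$ is nonincreasing on $[-1,1]$, which implies $u'\ge u$. Therefore $u_t$ converges, and
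\[
V_t=(1-u_t)^2+N_t^2
\]
is eventually nonincreasing.

Assume that $\lim u_t\le1/2$. Let $k\in\mcK$ be large and let $t\in I_k$. Apply \eqref{e:proxineq} with $w=w_k$ and $\tilde z_t=(1,-\alpha_t\mu w_k)$. By \eqref{e:active} and $h\ge h_k$,
\[
h^{w_k}(z')-h^{w_k}(\tilde z_t)\ge\tau_k(1-u')\ge\tau_k/2 .
\]
Hence
\[
\|x_{t+1}-\tilde z_t\|^2\le\|x_t-\tilde z_t\|^2-\alpha_t\tau_k .
\]
On $I_k=[b,c[$, the sequence $\tilde z_t$ has total variation at most $Cr_k$ and stays within $Cr_k$ of $(1,0)$. The iterates are bounded. Summing over $I_k$ and using $\sum_{t\in I_k}\alpha_t\ge a_k/r_k$, we find
\[
V_c\le V_b-a_k\delta_k/8+Cr_k .
\]
This contradicts \eqref{e:infinite}, since $V_t$ is nonnegative and eventually nonincreasing. Thus $\lim u_t>1/2$. By symmetry, if $s_k=-1$ for all but finitely many $k$, then $\lim u_t<-1/2$.

\emph{Step 4: choice of the signs.} Changing the signs $s_k$ with $k\ge k_0$ changes $h$ uniformly by at most $2\tau_{k_0}$. If two convex functions differ uniformly by at most $\eta$, their proximity operators with parameter $\alpha$ differ by at most $\sqrt{2\alpha\eta}$, by strong convexity. Each $x_t$ is therefore a continuous function of $s$ on the compact metrizable space $\{-1,1\}^{\mcK}$.

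Let $\bar u_t$ be the first coordinate of $\bar x_t$. For $n\in\mN^*$, the sets
\[
\{s:\ \bar u_t>1/2\text{ for some }t\ge n\},\qquad\{s:\ \bar u_t<-1/2\text{ for some }t\ge n\}
\]
are open. By Step 3 and \eqref{e:steps}, the first contains every $s$ that is eventually $1$, and the second contains every $s$ that is eventually $-1$. So they are dense, and by Baire's theorem some $s$ belongs to all of them. For this $s$, the sequence $\{\bar u_t\}$ does not converge, and consequently neither does $\{u_t\}$.

The statement on the dimension follows from that in Theorem~\ref{t:sharp}.
\end{proof}

\subsection{The Threshold for Standard Stepsizes}

Theorems~\ref{t:two} and~\ref{t:div} characterize the admissible stepsizes for $m=2$. For the usual decay laws, we obtain a characterization for every $m$.

\begin{corollary}\label{c:main}
Let $\alpha\in\left]0,+\infty\right[$, $\theta\in\left]0,1\right[$ and $\beta\in\left[0,+\infty\right[$, and let $\alpha_t=\alpha t^{-\theta}(\log(t+1))^{-\beta}$. For the exact Algorithm~\ref{a:ipa} with $m\ge2$ summands, the following are equivalent.
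\begin{itemize}
\item[(i)] The iterates converge weakly to a minimizer, for every Hilbert space, all Lipschitz convex $f_1,\dots,f_m$ with $\mcX\ne\emptyset$, and every starting point.
\item[(ii)] The same holds for the ergodic means.
\item[(iii)] Either $\theta>1/2$, or $\theta=1/2$ and $m=2$, or $\theta=1/2$ and $\beta>1/2-1/m$.
\end{itemize}
When (iii) fails, there is a finite dimensional counterexample, except possibly for $\theta=1/2$ and $\beta=1/2-1/m$.
\end{corollary}

\begin{proof}
By \eqref{e:steps}, (i) implies (ii). We have $t\alpha_t^2=\alpha^2t^{1-2\theta}(\log(t+1))^{-2\beta}$, which is bounded exactly when $\theta\ge1/2$. For $q>1$, the series $\sum_t(t\alpha_t^2)^q/t$ converges exactly when $\theta>1/2$, or $\theta=1/2$ and $2\beta q>1$. The same is true after inserting the factor $(\log\log t)^{q-1}$. For $q=m/(m-2)$, the inequality $2\beta q>1$ reads $\beta>1/2-1/m$. The statement now follows from Theorems~\ref{t:conv}, \ref{t:two} and~\ref{t:div}.
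\end{proof}

\begin{rem}\
\begin{enumerate}
\item The stepsize $\alpha t^{-1/2}$, for which \cite{LRVZ} gives $f(x_T)-f_*=O(T^{-1/2}\log T)$, guarantees convergence of the iterates for $m=2$ and for no larger $m$. The sequence in the counterexample is determined by its starting point, so the failure does not come from a choice of subgradients.
\item The choice $\theta=\beta=1/2$ is not square summable and satisfies (iii) for every $m$. The same schedule attains the optimal horizon-free last-iterate rate for the subgradient method \cite{KS}.
\item For $m\ge3$ and arbitrary stepsizes satisfying \eqref{e:steps}, convergence of \eqref{e:series} is necessary and \eqref{e:suff} is sufficient. The factor $(\log\log t)^{2/(m-2)}$ between them comes only from the spacing required in \eqref{e:ischain}. We have not determined whether it can be removed.
\end{enumerate}
\end{rem}

\begin{thebibliography}{99}

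\bibitem{AY} G. Antonelli and R. Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.

\bibitem{Assouad} P. Assouad. Plongements lipschitziens dans $\mR^n$. \emph{Bull. Soc. Math. France}, 111:429--448, 1983.

\bibitem{Bacak} M. Ba\v{c}\'ak. Computing medians and means in Hadamard spaces. \emph{SIAM J. Optim.}, 24:1542--1566, 2014.

\bibitem{BCC} J.-B. Baillon, P. L. Combettes, and R. Cominetti. There is no variational characterization of the cycles in the method of periodic projections. \emph{J. Funct. Anal.}, 262:400--408, 2012.

\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{Bertsekas} D. P. Bertsekas. Incremental proximal methods for large scale convex optimization. \emph{Math. Program.}, 129:163--195, 2011.

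\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.}, 195:553--603, 2022.

\bibitem{CD} X. Cai and J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873, 2024.

\bibitem{KS} G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

\bibitem{LRVZ} J. Lin, L. Rosasco, S. Villa, and D.-X. Zhou. Modified Fej\'er sequences and applications. arXiv:1510.04641, 2015.

\bibitem{Passty} G. B. Passty. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. \emph{J. Math. Anal. Appl.}, 72:383--390, 1979.

\bibitem{Pischke} N. Pischke. Weak convergence of the stochastic proximal point method in metric spaces. arXiv:2605.20805, 2026.

\bibitem{VFA} K. K. T. Vaidyan, M. P. Friedlander, and A. Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489, 2026.

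\bibitem{vNS} J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.}, 50:226--251, 1941.

\bibitem{ZF} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6:89--108, 1968.

\end{thebibliography}

\end{document}
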